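\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{The best exponent in Simi\'c's moment inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{moment inequalities; logarithmic convexity; best exponent; positive semi-definite form; relative divergence}
\subjclass{60E15, 26D15}

\begin{document}

\begin{abstract}
Simi\'c proved that $(EX^s-(EX)^s)/s(s-1)$ is log-convex in $s$ for a positive random variable $X$, and refined this to inequalities of the second and third order. Log-convexity becomes a stronger assertion when both terms of the numerator are raised to a power $z\in(0,1)$. We prove that it holds on $0\le s\le 1$ for all laws if and only if $z\ge 2/3$, and that no $z<1$ works on an interval not contained in $[0,1]$. For the positive semi-definite forms in $n$ variables behind the inequalities of higher order, the exponent can still be lowered on $[0,1]$, but the largest possible decrease is $n^{-2n}e^{O(n)}$. Bounds for the Kullback--Leibler divergence follow.
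\end{abstract}

\maketitle

\section{Introduction}

Two classical facts govern the moments $M(s)=EX^s$ of a positive random variable. Lyapunov's inequality says that $M$ is log-convex, and Jensen's inequality says that
$$
\lambda_s:=\frac{EX^s-(EX)^s}{s(s-1)}\ge 0.
$$
Here $\lambda_0=\log EX-E\log X$ and $\lambda_1=E(X\log X)-EX\log EX$. In what follows $X$ is non-constant and has a finite mean, and $I$ is an interval of positive length on which $\lambda_s$ is finite. Simi\'c \cite{s07,s08} combined the two facts.

\begin{known}\label{A}
The function $\lambda_s$ is log-convex on $I$.
\end{known}

In \cite{s15} he refined Theorem \ref{A} to inequalities of the second and third order. They are all derived from one Main Lemma, which is equivalent to the case $n=4$ of the next statement. The general case is known as exponential convexity; see \cite{ajpr}.

\begin{known}\label{B}
For $s_1,\dots,s_n\in I$, the matrix $\big(\lambda_{(s_i+s_j)/2}\big)_{i,j=1}^n$ is positive semi-definite.
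\end{known}

To measure how far these results can be improved, we put an exponent $z>0$ on the moments:
$$
\Lambda_z(s):=\frac{(EX^s)^z-(EX)^{sz}}{z\,s(s-1)},
$$
with $\Lambda_z(0)=\lambda_0$ and $\Lambda_z(1)=(EX)^{z-1}\lambda_1$. Thus $\Lambda_1(s)=\lambda_s$. Replacing $X$ by $cX$ multiplies $\Lambda_z(s)$ by $c^{sz}$, which affects neither of the above properties. If $EX=1$ and $z'\ge z$, then
\begin{equation}\label{mono}
\Lambda_{z'}(s)=\Lambda_z(s)\int_0^1\big(1-t+tM(s)^z\big)^{z'/z-1}\,dt,
\end{equation}
and the integral is log-convex in $s$ by Lyapunov's inequality. So, for each law, log-convexity of $\Lambda_z$ implies that of $\Lambda_{z'}$. A smaller exponent gives a stronger theorem.

Exponents $z<1$ cannot be treated by applying Theorem \ref{A} to another law, because $M^z$ is in general not a moment function. Indeed, for distinct $x_1,\dots,x_n>0$ the matrix $((1+x_ix_j)^z)$ is positive semi-definite only if $z$ is an integer or $z\ge n-2$. This is Jain's form \cite{j} of a theorem of FitzGerald and Horn \cite{fh}. Hence, for a two-point law and $z<1$, the matrix $(M(\frac{s_i+s_j}{2})^z)$ is indefinite already for three distinct nodes. The later versions of Theorem \ref{A} known to us, such as the symmetrized one in \cite{saa} and the quantum one in \cite[Proposition 4.4]{bht}, keep the exponent $1$.

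\section{Results}

The main result gives the best exponent in Theorem \ref{A} on every interval.

\begin{theorem}\label{T1}
Let $z>0$.
\begin{enumerate}
\item[(i)] If $I\subset[0,1]$, then $\Lambda_z$ is log-convex on $I$ for every law if and only if $z\ge 2/3$.
\item[(ii)] If $I\not\subset[0,1]$, then $\Lambda_z$ is log-convex on $I$ for every law if and only if $z\ge 1$.
\end{enumerate}
In both cases, each smaller exponent fails for some two-point law.
\end{theorem}

A change of law turns part (i) into a refinement of Lyapunov's inequality between any two orders.

\begin{corollary}\label{C1}
Let $a<b$, let $M(a)$ and $M(b)$ be finite, and put $L(s):=M(a)^{\frac{b-s}{b-a}}M(b)^{\frac{s-a}{b-a}}$. Then
$$
\frac{L(s)^{2/3}-M(s)^{2/3}}{(s-a)(b-s)}
$$
is log-convex on $(a,b)$.
\end{corollary}

We turn to the higher orders. Call $z$ {\it $n$-admissible} on $I$ if the matrix
$$
\Big(\Lambda_z\Big(\frac{s_i+s_j}{2}\Big)\Big)_{i,j=1}^n
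$$
is positive semi-definite for every law and all $s_1,\dots,s_n\in I$. By Theorem \ref{T1}, for $n\ge2$ an exponent $z<1$ can be $n$-admissible only if $I\subset[0,1]$. On such intervals an improvement exists for every $n$, but its size decays factorially.

\begin{theorem}\label{T2}
Let $n\ge2$, $I\subset[0,1]$ and $0<z\le1$.
\begin{enumerate}
\item[(i)] If $1-z\le(180n)^{-2n}$, then $z$ is $n$-admissible on $I$.
\item[(ii)] If $1-z>(6/n)^{2n}$, or if $n\ge4$ and $z\le0.98$, then $z$ is not $n$-admissible on $I$. A counterexample is a two-point law with equal probabilities.
\end{enumerate}
\end{theorem}

Denote by $z_n$ the least number such that every $z\in[z_n,1]$ is $n$-admissible on $[0,1]$. The two theorems give at once

\begin{corollary}
We have $z_2=2/3$, $\ 0.98<z_4<1$, and
$$
\log\frac1{1-z_n}=2n\log n+O(n).
$$
\end{corollary}

Thus on $[0,1]$ the exponent in Theorem \ref{A} can be lowered by one third. The exponent in the Main Lemma of \cite{s15} can also be lowered, but by less than one fiftieth, and no $z<1$ serves for all orders at once. We do not know the exact value of $z_n$ for $n\ge3$.

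\section{Proofs}

Theorem \ref{T1} rests on the following lemma, in which a differential inequality takes the place of a positive measure.

\begin{lemma}\label{l1}
Let $\psi\in C^\infty(0,1)$ be negative, and let $\kappa:=\psi''$ satisfy
\begin{equation}\label{H}
\kappa>0,\qquad \kappa\kappa''-\kappa'^2+3\kappa^3>0.
\end{equation}
Then $(1-e^{\psi(s)})/s(1-s)$ is log-convex on $(0,1)$.
\end{lemma}

We first prove an estimate for the chords of $\psi$. For $x\in(0,1)$ and $\delta>0$, put
$$
R_x(\delta):=\frac{\kappa(x)^2}{4\delta^2}+\frac{\kappa'(x)}{3\delta}-\frac{\kappa(x)}2-\frac{\delta^2}{12}.
$$

\begin{lemma}\label{l2}
Assume \eqref{H}, let $0<x<b<1$, and let
$$
\delta:=\frac{\psi(b)-\psi(x)}{b-x}-\psi'(x)>0 .
$$
Then $R_x(\delta)<(b-x)^{-2}$.
\end{lemma}

\begin{proof}
Fix $b$ and regard $\delta$ as a function of $x$. With
$$
w:=\frac1{b-x},\qquad y:=\frac{\kappa}{2\delta},\qquad \tau:=-\frac{\kappa'}{3\kappa},
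$$
we have to show that
$$
\Theta:=w^2-R_x(\delta)=w^2-y^2+2\tau y+y\delta+\frac{\delta^2}{12}
$$
is positive on $(0,b)$.

Let $u=b-x\to0$. Taylor's formula gives $\delta=\kappa u/2+\kappa'u^2/6+\kappa''u^3/24+O(u^4)$, hence
$$
y-\tau=\frac1u+\Big(\tau^2-\frac{\kappa''}{12\kappa}\Big)u+O(u^2).
$$
Since $\Theta=w^2-(y-\tau)^2+\tau^2+\kappa/2+\delta^2/12$, it follows from \eqref{H} that
$$
\Theta(b-)=\frac{\kappa''+3\kappa^2}{6\kappa}-\tau^2>\frac{\kappa'^2}{6\kappa^2}-\tau^2=\frac{\tau^2}2\ge0,
$$
where all functions are evaluated at $b$. It is therefore enough to prove that $\Theta'<0$ at every zero of $\Theta$, because at the largest zero we would have $\Theta'\ge0$.

Direct differentiation gives
$$
w'=w^2,\quad \delta'=\delta(w-2y),\quad y'=y(2y-3\tau-w),\quad (y\delta)'=-3\tau y\delta,
$$
while \eqref{H} says that $\tau'<\kappa=2y\delta$. Therefore
$$
\Theta'<2w^3-2y(y-\tau)(2y-3\tau-w)+4y^2\delta-3\tau y\delta+\frac{\delta^2}6(w-2y).
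$$
At a zero of $\Theta$ we have $2\tau y=y^2-V$, where $V:=w^2+y\delta+\delta^2/12$. Eliminating $\tau$, we obtain
\begin{align*}
-2y\,\Theta'&>(y^2+V)(y^2+3V-2wy)-4yw^3-8y^3\delta\\
&\qquad+3y\delta(y^2-V)-\frac{y\delta^2}3(w-2y)\\
&=(y-w)^2(y^2+3w^2)-y(y-w)(y+3w)\delta\\
&\qquad+\Big(y^2-\frac{w(y-w)}2\Big)\delta^2+\frac{y\delta^3}4+\frac{\delta^4}{48}\\
&=y^2\Big(y-w-\frac\delta2\Big)^2+3\Big(w(y-w)-\frac{y\delta}2-\frac{\delta^2}{12}\Big)^2\ge0 .
\end{align*}
Since $y>0$, the lemma is proved.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
We use a maximum principle on a smaller interval, a device familiar from Ahlfors's extension of the Schwarz lemma \cite{a}. Put $f=e^\psi<1$ and, for $0\le a<1/2$,
$$
G_a(s):=\frac{1-f(s)}{(s-a)(1-a-s)},\qquad a<s<1-a.
$$
Then
$$
(\log G_a)''=(\log(1-f))''+\frac1{(s-a)^2}+\frac1{(1-a-s)^2}.
$$
Suppose that $(\log G_0)''$ is negative somewhere. For $a>0$ the function $(\log G_a)''$ tends to $+\infty$ at both ends of its interval, so it has a minimum. This minimum is continuous in $a$, negative for small $a$, and positive for $a$ near $1/2$. Fix $a>0$ for which it is zero, let it be attained at $x$, and write $G=G_a$, $b=1-a$.

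The function $\log G$ is convex, and its second and third derivatives vanish at $x$. With $\theta:=-(\log G)'(x)$, the difference $G(x+u)e^{\theta u}-G(x)$ is therefore non-negative, and it is $O(u^4)$ as $u\to0$. The hypotheses are invariant under $s\mapsto1-s$, so we may assume that $\theta\ge0$. Put
$$
c:=\frac1{f(x)}>1,\qquad F(u):=cf(x+u)e^{\theta u},\qquad m_j:=F^{(j)}(0).
$$
Multiplying the above difference by $c(x+u-a)(b-x-u)$, we get
\begin{equation}\label{touch}
F(u)-ce^{\theta u}\le T(u):=cG(x)(u+x-a)(u+x-b)
\end{equation}
for $0\le u<b-x$, and the two sides differ by $O(u^4)$. Comparison of Taylor coefficients gives
$$
T(u)=1-c+(m_1-c\theta)u+\tfrac12(m_2-c\theta^2)u^2,
$$
together with $m_2>c\theta^2$ and $m_3=c\theta^3$.

Next we remove the constant $c$. Let $\eta:=c^{1/3}\theta$. Then $\eta^j\le c\theta^j$ for $j=1,2$, and $\eta^j\ge c\theta^j$ for $j\ge3$. In particular $m_2>\eta^2$, and also $m_3=\eta^3$. Expanding the exponential in \eqref{touch}, we find that
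\begin{equation}\label{touch2}
F(u)-e^{\eta u}\le \widetilde T(u):=(m_1-\eta)u+\tfrac12(m_2-\eta^2)u^2
\end{equation}
for $0\le u<b-x$. Moreover $\widetilde T(b-x)>T(b-x)=0$.

Since $F(0)=1$ and $(\log F)''(u)=\kappa(x+u)$, we have, with $\kappa,\kappa',\kappa''$ evaluated at $x$,
$$
m_2=\kappa+m_1^2,\qquad m_3=\kappa'+3\kappa m_1+m_1^3,
$$
and, by \eqref{H},
\begin{align*}
m_4&=\kappa''+3\kappa^2+4\kappa'm_1+6\kappa m_1^2+m_1^4\\
&>\frac{(\kappa'+2\kappa m_1)^2}{\kappa}+2\kappa m_1^2+m_1^4\ge m_1^4 .
\end{align*}
On the other hand, letting $u\to0$ in \eqref{touch2} gives $m_4\le\eta^4$. Hence $\delta_0:=\eta-m_1>0$, and $\widetilde T$ has a positive zero $\beta$, given by
$$
\frac1\beta=\frac{m_2-\eta^2}{2\delta_0}=\frac\kappa{2\delta_0}-m_1-\frac{\delta_0}2 .
$$
We have $\beta<b-x$, because $\widetilde T(b-x)>0$. The relation $m_3=(m_1+\delta_0)^3$ reads
$$
\frac{\kappa'}{3\delta_0}=m_1^2+m_1\delta_0+\frac{\delta_0^2}3-\frac{\kappa m_1}{\delta_0},
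$$
and so
$$
R_x(\delta_0)=\Big(\frac\kappa{2\delta_0}-m_1-\frac{\delta_0}2\Big)^2=\frac1{\beta^2}.
$$

Finally, \eqref{touch2} at $u=\beta$ gives $F(\beta)\le e^{\eta\beta}$, that is,
$$
\delta:=\frac{\psi(x+\beta)-\psi(x)}\beta-\psi'(x)\le\delta_0 .
$$
The function $t\mapsto tR_x(t)$ decreases on $(0,\infty)$. Thus $\delta R_x(\delta)\ge\delta_0R_x(\delta_0)>0$, whence $R_x(\delta)\ge R_x(\delta_0)=\beta^{-2}$. This contradicts Lemma \ref{l2} for the points $x<x+\beta$.
\end{proof}

In proving the positive assertions of Theorems \ref{T1} and \ref{T2} we may assume that $EX=1$ and that $X$ takes finitely many values. Indeed, if $EX=1$, then $\lambda_s=Ef_s(X)$, where $f_s\ge0$ is the convex function with $f_s''(x)=x^{s-2}$ and $f_s(1)=f_s'(1)=0$. Let $X_k$ be the conditional expectations of $X$ along an increasing sequence of finite partitions generating $\sigma(X)$. Then $X_k\to X$ almost surely, and $Ef_s(X_k)\to Ef_s(X)$ by Jensen's inequality and Fatou's lemma. Hence $\Lambda_z(s)$ converges too. Under these assumptions $\Lambda_z$ is real-analytic on $\mathbb R$.

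\begin{proof}[Proof of Theorem \ref{T1}]
Let $z>2/3$ and $\psi=z\log M$, so that $\psi<0$ on $(0,1)$. Denote by $\mu_j$ the central moments of $\log X$ under the probability measure $X^s\,dP/M(s)$. Then
$$
\kappa=z\mu_2>0,\qquad \kappa'=z\mu_3,\qquad \kappa''=z(\mu_4-3\mu_2^2).
$$
We use Pearson's inequality $\mu_3^2\le\mu_2(\mu_4-\mu_2^2)$, which is the Cauchy--Schwarz inequality for a centred variable $Y$ and $Y^2-EY^2$. It gives
$$
\kappa\kappa''-\kappa'^2+3\kappa^3\ge z^2(3z-2)\mu_2^3>0 .
$$
By Lemma \ref{l1}, $\Lambda_z$ is log-convex on $(0,1)$. The endpoints and the value $z=2/3$ follow by continuity. For $z\ge1$, log-convexity on any interval follows from Theorem \ref{A} and \eqref{mono}.

To see that $2/3$ cannot be lowered, let $X=e^{\pm h}$ with equal probabilities. Write
$$
\cosh^zx=\sum_{m\ge0}a_m\frac{x^{2m}}{(2m)!},
$$
so that $a_1=z$ and $a_2=z(3z-2)$. The numerator of $\Lambda_z(s)$ is $\cosh^z(hs)-\cosh^{zs}h$, and it vanishes for $s=0$ and $s=1$. The coefficient of $h^{2m}$ in $\cosh^{zs}h$ is a polynomial in $s$ of degree at most $m$. Hence, for small $h$ and $0\le s\le1$,
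\begin{equation}\label{exp}
z\Lambda_z(s)=\sum_{m\ge1}Q_m(s)h^{2m},\qquad Q_m(s)=\frac{a_m}{(2m)!}s^{2m-2}+\cdots,
\end{equation}
where $Q_m$ is a polynomial and the dots stand for lower powers of $s$. In particular,
\begin{equation}\label{exp2}
\log\Lambda_z(s)=(\text{an affine function of }s)+\frac{3z-2}{12}\,h^2s^2+O(h^4).
\end{equation}
If $z<2/3$, convexity fails at any three given points once $h$ is small. This proves (i).

Now let $I\not\subset[0,1]$ and $z<1$. Choose an interior point $s_0\notin[0,1]$ of $I$. Let $X=e^h$ with probability $e^{-s_0h}$, and $X=1$ otherwise. Let $h\to+\infty$ if $s_0>1$, and $h\to-\infty$ if $s_0<0$. Then $EX\to1$ and $EX^{s_0+u/h}\to1+e^u$ for each real $u$, so
$$
\Lambda_z\Big(s_0+\frac uh\Big)\to\frac{(1+e^u)^z-1}{z\,s_0(s_0-1)} .
$$
The logarithmic derivative of the limit tends to $1$ as $u\to-\infty$ and to $z<1$ as $u\to+\infty$. Thus the limit is not log-convex, and neither is $\Lambda_z$ on $I$ for large $|h|$. This proves (ii).
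\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Apply Theorem \ref{T1}(i) to the variable $X^{b-a}$ under the probability measure $X^a\,dP/M(a)$. Its moment of order $(s-a)/(b-a)$ is $M(s)/M(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
Put $\varepsilon=1-z$, and note that $\varepsilon\le1/(64n^2)$. We have
\begin{equation}\label{pert}
z\Lambda_z(s)=\lambda_s+\lambda_s\,\rho(M(s)),\qquad \rho(\zeta):=\frac{\zeta-\zeta^z}{1-\zeta}.
\end{equation}
We shall show that the second term is a small perturbation of the first, uniformly in the law and in $s$.

Fix $s\in(0,1)$. Taylor's formula gives the usual Peano representation
\begin{equation}\label{peano}
E\varphi(X)-\varphi(1)=\int_0^\infty k(x)\,d\varphi'(x)
\end{equation}
for continuous, piecewise $C^2$ functions $\varphi$. Here $k(x)=E(x-X)_+$ for $x\le1$, and $k(x)=E(X-x)_+$ for $x\ge1$. Put $\omega(t):=e^{(s-1)t}k(e^t)$, that is,
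$$
\omega(t)=\begin{cases}e^{st}E(1-Xe^{-t})_+,&t\le0;\\ e^{(s-1)t}E(X-e^t)_+,&t\ge0.\end{cases}
$$
By \eqref{peano}, the $j$-th derivative of $\lambda$ at $s$ equals $\int t^j\omega(t)\,dt$. The function $\omega$ is continuous and compactly supported, with $0\le\omega\le1$. Almost everywhere,
\begin{align*}
\omega'(t)&=e^{st}E\big[(s+(1-s)Xe^{-t})\mathbf 1_{X<e^t}\big]\in[0,1]&&(t<0),\\
-\omega'(t)&=e^{(s-1)t}E\big[((1-s)X+se^t)\mathbf 1_{X>e^t}\big]\in[0,1]&&(t>0).
\end{align*}
So $\omega$ is $1$-Lipschitz and unimodal, with mode $0$. Write $W_j:=\int|t|^j\omega(t)\,dt$.

\begin{lemma}\label{l3}
For $0\le r\le2n-2$,
$$
\Big|\frac{d^r}{ds^r}\big[\lambda_s\,\rho(M(s))\big]\Big|\le 2^{16}n^4(5n)^{2n-2}\,\varepsilon\,W_r .
$$
\end{lemma}

\begin{proof}
Let $\sigma:=(W_r/W_0)^{1/r}$, or $\sigma:=W_1/W_0$ if $r=0$. Then $W_j\le W_0\sigma^j$ for $0\le j\le\max(r,1)$. From $\omega\le\omega(0)$ we get $W_1\ge W_0^2/(4\omega(0))$, and the Lipschitz bound gives $W_0\ge\omega(0)^2$. Hence $\omega(0)^2\le W_0\le4\sigma\omega(0)$, and
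\begin{equation}\label{size}
\omega(0)\le4\sigma,\qquad W_0\le\min(4\sigma,16\sigma^2).
\end{equation}

Write $M=M(s)=e^{-\ell}$ with $\ell>0$, and $N_j:=E(X^s|\log X|^j)$. We claim that
\begin{equation}\label{claim}
(1+\ell)e^{\varepsilon\ell}N_j\le2^{14}n^4\sigma^j,\qquad 0\le j\le r.
\end{equation}
Apply \eqref{peano} to $\varphi(x)=x^s|\log x|^j$. For $x=e^t\ne1$ and $j\ge1$,
$$
x^{2-s}\varphi''(x)=j(j-1)|t|^{j-2}+(2s-1)j|t|^{j-1}\operatorname{sgn}t-s(1-s)|t|^j,
$$
and for $j=1$ the function $\varphi'$ jumps by $2$ at $x=1$. Thus $N_1\le2\omega(0)+W_0$, and $N_j\le j(j-1)W_{j-2}+jW_{j-1}$ for $j\ge2$. By \eqref{size}, $N_j\le16j^2\sigma^j$ for $1\le j\le r$. Since $N_0\le1$, we have $N_j\le64n^2\sigma^j$ for $0\le j\le r$. If $\ell\le64n^2$, then $(1+\ell)e^{\varepsilon\ell}\le65en^2$, and \eqref{claim} follows.

Let $\ell>64n^2$ and put $\gamma=\min(s,1-s)$. Now $W_0=(1-M)/s(1-s)\ge1/(2\gamma)$, so $1/\gamma\le8\sigma$. Also
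$$
E\big(X^se^{\gamma|\log X|}\big)\le M(s+\gamma)+M(s-\gamma)\le2,
$$
so $N_{2j}\le2\,(2j)!\,\gamma^{-2j}$. By the Cauchy--Schwarz inequality,
$$
N_j\le(MN_{2j})^{1/2}\le\sqrt2\,e^{-\ell/2}(32n\sigma)^j .
$$
Since $(1+\ell)e^{\varepsilon\ell}\le8e^{3\ell/8}$, the left side of \eqref{claim} is at most $12(32ne^{-4n})^{2n}\sigma^j\le12\sigma^j$. The claim is proved.

The function $\rho$ is analytic for $\operatorname{Re}\zeta>0$, and
$$
\rho(\zeta)=-\int_z^1\zeta^v\,dv\cdot\int_0^1\frac{dv}{1-v+v\zeta}.
$$
On the disc $|\zeta-M|\le M/2$ this gives
$$
|\rho(\zeta)|\le\frac32\,\varepsilon M^z\,\frac{\log(2/M)}{1-M/2}\le3\varepsilon(1+\ell)M^z .
$$
By Cauchy's estimate, $|\rho^{(l)}(M)|\le3\varepsilon(1+\ell)M^z\,l!\,(2/M)^l$.

Fa\`a di Bruno's formula writes $(\rho\circ M)^{(j)}$ as a sum over the partitions of $\{1,\dots,j\}$. A partition with blocks of sizes $i_1,\dots,i_l$ contributes $\rho^{(l)}(M)M^{(i_1)}\cdots M^{(i_l)}$. H\"older's inequality gives $|M^{(i)}|/M\le(N_j/M)^{i/j}$ for $1\le i\le j$. The sum of $l!$ over all partitions counts the ordered partitions, so it is at most $j^j$. Therefore, by \eqref{claim},
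$$
|(\rho\circ M)^{(j)}(s)|\le3\varepsilon(2j)^j(1+\ell)e^{\varepsilon\ell}N_j\le2^{16}n^4\varepsilon\,(4n\sigma)^j
$$
for $0\le j\le r$, where $0^0=1$. The derivative of $\lambda$ of order $r-j$ is at most $W_0\sigma^{r-j}$ in modulus. Leibniz's rule now gives the bound $2^{16}n^4\varepsilon(4n+1)^rW_0\sigma^r$, and $W_0\sigma^r=W_r$.
\end{proof}

We return to the theorem. Let $P(t)=\sum_{i<n}p_it^i$ be a non-zero real polynomial, and let $P^*(t)=\sum_{i<n}|p_i||t|^i$. The Legendre polynomial of degree $l$ on $[0,1]$ has squared norm $1/(2l+1)$, and the moduli of its coefficients add up to
$$
\sum_j\binom lj\binom{l+j}j\le\sum_j\binom lj2^{l+j}=6^l .
$$
Expanding $P$ in these polynomials and using the Cauchy--Schwarz inequality, we get $(\sum|p_i|)^2\le n^26^{2n-2}\int_0^1P^2$. After rescaling, it follows that $\int_JP^{*2}\le n^26^{2n-2}\int_JP^2$ for every bounded interval $J$ with an endpoint at $0$. The unimodal function $\omega$ is a positive mixture of indicators of such intervals (Khinchine's representation). Hence
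$$
\sum_{i,j}|p_i||p_j|W_{i+j}=\int P^{*2}\omega\le n^26^{2n-2}\int P^2\omega .
$$
Combining this with \eqref{pert} and Lemma \ref{l3}, we obtain
$$
z\sum_{i,j}p_ip_j\Lambda_z^{(i+j)}(s)\ge\big(1-2^{16}n^6(30n)^{2n-2}\varepsilon\big)\int P^2\omega>0,
$$
because $2^{16}n^6(30n)^{2n-2}<73n^4(30n)^{2n}\le(180n)^{2n}$ for $n\ge2$. Thus the matrix $(\Lambda_z^{(i+j)}(s))_{0\le i,j<n}$ is positive definite for every $s\in(0,1)$.

The passage from derivatives to arbitrary nodes is standard \cite[Chapter 2]{k}. It uses the following theorem of P\'olya \cite{p}: if $u_1,\dots,u_n$ are smooth on an open interval and the Wronskians of $u_1,\dots,u_l$ are positive there for all $l\le n$, then $\det(u_i(y_j))_{i,j\le l}>0$ whenever $l\le n$ and $y_1<\dots<y_l$.

Fix $x\in(0,1/2)$ and apply this theorem to $u_i(y)=\Lambda_z^{(i-1)}(x+y)$ on $(0,1/2)$. We get $\det(\Lambda_z^{(i-1)}(x+y_j))_{i,j\le l}>0$. These determinants are the Wronskians of the functions $x\mapsto\Lambda_z(x+y_j)$, so a second application gives $\det(\Lambda_z(y_i+y_j))_{i,j\le l}>0$ for $l\le n$. With $y_i=s_i/2$, this proves positive definiteness for distinct nodes in $(0,1)$. The general case follows by continuity.
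\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
Suppose that the matrices of size $n$ with nodes in $I$ are positive semi-definite for all the laws $X=e^{\pm h}$ with equal probabilities. Let $m\le n$. Choose nodes $s_i=s+2id\in I$, $0\le i<m$, with $d>0$, and evaluate the quadratic form at the vector with entries $(-1)^i\binom{m-1}i$. The value is the difference of $\Lambda_z$ of order $2m-2$ and step $d$. By \eqref{exp}, it equals
$$
\frac{a_m\,d^{2m-2}}{2m(2m-1)z}\,h^{2m}+O(h^{2m+2}).
$$
Hence $a_m\ge0$ for all $m\le n$. For $m=2$ this gives $z\ge2/3$.

To estimate $a_m$, put $\alpha=2-z\ge1$ and write
$$
\sec^\alpha x=\sum_{j\ge0}e_j\frac{x^{2j}}{(2j)!},\qquad 2\sec x\tan^2x=\sum_{j\ge0}d_j\frac{x^{2j}}{(2j)!}.
$$
The Taylor coefficients of $\tan x$ and $\log\sec x$ are non-negative, so those of $\sec^\alpha x$ dominate those of $\sec x$. The identity
$$
(\sec^\alpha x)''-\sec^\alpha x=(\alpha-1)\sec^\alpha x+\alpha(\alpha+1)\sec^\alpha x\tan^2x
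$$
then shows that $e_{j+1}-e_j\ge d_j\ge0$. Next,
$$
(\cosh^zx)''=z^2\cosh^zx+z(1-z)\cosh^{-\alpha}x
$$
gives $a_{j+1}=z^2a_j+(-1)^jz(1-z)e_j$. For even $m\ge2$ we obtain
$$
a_m=z^4a_{m-2}-z(1-z)(e_{m-1}-z^2e_{m-2})\le z^4a_{m-2}-z(1-z)d_{m-2}.
$$
Since $a_0=1$, induction gives $a_m\le1-z(1-z)d_{m-2}$. Consequently,
\begin{equation}\label{nec}
z(1-z)\,d_{m-2}\le1\qquad\text{for even }m\text{ with }2\le m\le n.
\end{equation}

We have $d_2=56$. If $n\ge4$, then \eqref{nec} and $z\ge2/3$ force $z>0.98$.

It remains to show that $1-z\le(6/n)^{2n}$, which is trivial for $n\le6$. By the product formula for the cosine, the coefficients of $\sec x$ dominate those of $(1-4x^2/\pi^2)^{-1}$. Hence $d_j\ge2\,(2j)!\,(2/\pi)^{2j-2}$ for $j\ge1$. Let $n\ge6$ and take the even $m\in\{n-1,n\}$. Since $(2m-4)!\ge(2n)^{-6}(2n/e)^{2n}$, we get from \eqref{nec}
$$
1-z\le\frac{(\pi/2)^{2m-6}}{(2m-4)!}\le\Big(\frac{4n}\pi\Big)^6\Big(\frac{\pi e}{4n}\Big)^{2n}\le\Big(\frac6n\Big)^{2n}.
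$$
The last step uses $(4n/\pi)^{3/n}\le(24/\pi)^{1/2}<24/(\pi e)$ for $n\ge6$.
\end{proof}

\section{Applications in Information Theory}

Let $p=\{p_i\}$ and $q=\{q_i\}$ be discrete probability distributions with positive entries. We assume that the Kullback--Leibler divergences $K(p\|q)=\sum p_i\log(p_i/q_i)$ and $K(q\|p)$ are finite. Put
$$
I_s:=\sum p_i^sq_i^{1-s},\qquad K_s^{(z)}(p\|q):=\frac{I_s^z-1}{z\,s(s-1)},
$$
with $K_0^{(z)}(p\|q)=K(q\|p)$ and $K_1^{(z)}(p\|q)=K(p\|q)$. Let $B=I_{1/2}$ be the Bhattacharyya coefficient.

For $z=1$, $K_s^{(z)}$ is the relative divergence of type $s$. For an integer $z$ it is that divergence, per observation, between samples of size $z$. In general $sK_s^{(z)}$ is a Sharma--Mittal divergence \cite{sm}.

If $X$ takes the value $p_i/q_i$ with probability $q_i$, then $K_s^{(z)}(p\|q)=\Lambda_z(s)$. By Theorem \ref{T1}, the log-convexity in \cite[Theorem 6]{s15} therefore persists on $[0,1]$ for fractional sample sizes down to $2/3$. Interpolation between $s=0$ and $s=1$ gives the following bound.

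\begin{theorem}
Let $0<s<1$ and $z>0$. The inequality
$$
I_s^z\ge1-z\,s(1-s)\,K(p\|q)^sK(q\|p)^{1-s}
$$
holds for all such $p,q$ if and only if $z\ge2/3$.
\end{theorem}

\begin{proof}
For $p\ne q$ the inequality says that $\Lambda_z(s)\le\Lambda_z(1)^s\Lambda_z(0)^{1-s}$, which holds for $z\ge2/3$ by Theorem \ref{T1}. For $z<2/3$ it fails, by \eqref{exp2}, when $q=(\frac12,\frac12)$, $p=(e^h,e^{-h})/(2\cosh h)$ and $h$ is small.
\end{proof}

Interpolation between $s$ and $1-s$ gives the counterpart of \cite[Theorem 7]{s15}.

\begin{theorem}
For $0\le s\le1$,
$$
K_s^{(2/3)}(p\|q)\,K_s^{(2/3)}(q\|p)\ge36\,(1-B^{2/3})^2 .
$$
In particular,
\begin{equation}\label{KL}
\sqrt{K(p\|q)K(q\|p)}\ge6\,(1-B^{2/3}).
\end{equation}
\end{theorem}

\begin{proof}
The product equals $\Lambda_{2/3}(s)\Lambda_{2/3}(1-s)$. By Theorem \ref{T1} it is at least $\Lambda_{2/3}(1/2)^2$, and $\Lambda_{2/3}(1/2)=6(1-B^{2/3})$.
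\end{proof}

The bound in \cite{s15} has $4(1-B)$ on the right of \eqref{KL}, which is smaller whenever $p\ne q$. For $B$ near $0$, both are weaker than the classical bound $K(p\|q)\ge-2\log B$. For close distributions, however, \eqref{KL} can gain an order of accuracy. Take $p=(\frac{1+d}2,\frac{1-d}2)$ and $q=(\frac{1-d}2,\frac{1+d}2)$. Then
\begin{align*}
K(p\|q)=K(q\|p)&=2d^2+\tfrac23d^4+\tfrac25d^6+\cdots,\\
6(1-B^{2/3})&=2d^2+\tfrac23d^4+\tfrac{10}{27}d^6+\cdots,\\
4(1-B)&=2d^2+\tfrac12d^4+\tfrac14d^6+\cdots,
\end{align*}
so the leading error drops from $d^4/6$ to $4d^6/135$.

\begin{thebibliography}{99}

\bibitem{a} Ahlfors, L. V., An extension of Schwarz's lemma, Trans. Amer. Math. Soc. 43 (1938), 359--364.

\bibitem{ajpr} Anwar, M., Jak\v seti\'c, J., Pe\v cari\'c, J., Ur Rehman, A., Exponential convexity, positive semi-definite matrices and fundamental inequalities, J. Math. Inequal. 4 (2010), 171--189.

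\bibitem{bht} Beigi, S., Hirche, C., Tomamichel, M., Some properties and applications of the new quantum $f$-divergences, arXiv:2501.03799.

\bibitem{fh} FitzGerald, C. H., Horn, R. A., On fractional Hadamard powers of positive definite matrices, J. Math. Anal. Appl. 61 (1977), 633--642.

\bibitem{j} Jain, T., Hadamard powers of some positive matrices, Linear Algebra Appl. 528 (2017), 147--158.

\bibitem{k} Karlin, S., {\it Total Positivity}, Vol. I, Stanford University Press, Stanford (1968).

\bibitem{p} P\'olya, G., On the mean-value theorem corresponding to a given linear homogeneous differential equation, Trans. Amer. Math. Soc. 24 (1922), 312--324.

\bibitem{sm} Sharma, B. D., Mittal, D. P., New non-additive measures of relative information, J. Combin. Inform. System Sci. 2 (1977), 122--132.

\bibitem{s07} Simi\'c, S., On logarithmic convexity for differences of power means, J. Inequal. Appl. (2007), Art. ID 37359, 8 pp.

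\bibitem{s08} Simi\'c, S., On a new moment inequality, Statist. Probab. Lett. 78 (2008), 2671--2678.

\bibitem{s15} Simi\'c, S., Moment inequalities of the second and third order, arXiv:1509.08519 (our numbering refers to this text). See also: Second and third order moment inequalities for probability distributions, Acta Math. Hungar. 155 (2018), 518--532.

\bibitem{saa} Simi\'c, S., Alzaid, S. S., Aydi, H., On the symmetrized $s$-divergence, Open Math. 18 (2020), doi:10.1515/math-2020-0027.

\end{thebibliography}

\end{document}
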